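# Pandora's Problem with Uncertain Deadlines

Claude

*Autonomous unpublished manuscript*

## Abstract

In Pandora's problem with deadlines, a decision maker pays to inspect $n$ boxes, one per round, and can collect a box only until it expires. When the deadlines are known, a threshold strategy that accepts or rejects each box on the spot is within a constant factor of optimal.

We study deadlines that follow an arbitrary joint distribution, independent of the values, and are observed only as they pass. Given a sampler for the deadlines conditioned on the past, we obtain an efficient $O(\sqrt{\log n/\log\log n})$-approximation to the optimal adaptive strategy. Under the randomized Exponential Time Hypothesis this is the best possible order, even if the distribution is an explicit list of scenarios. Strategies that decide on the spot lose the square of this factor, $\Theta(\log n/\log\log n)$, in the worst case.

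## Introduction

Weitzman (1979) modeled costly search by $n$ boxes with independent random values. A decision maker pays to open boxes one at a time and eventually keeps one value, and a simple index rule maximizes her expected utility. Berger et al. (2024) observed that alternatives such as job candidates do not wait forever. They gave each box a publicly known deadline and designed a constant-factor approximation, since improved to a factor of 2 (Qin et al. 2026).

A recruiter, however, rarely knows when a candidate will leave. Departures are also correlated: a competitor's hiring wave may remove everyone with a certain skill, and one withdrawal may warn that others are imminent. A candidate who has already been interviewed can then serve as insurance against such events. The recruiter must decide how much insurance to buy and when to use it.

We therefore let the deadlines follow an arbitrary joint distribution, and ask how well an efficient algorithm can search.

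**Our results.** We answer this question up to a constant factor. Throughout, the deadlines are independent of the values, $\Lambda=\ln n/\ln\ln n$, and an $\alpha$-approximation obtains a $1/\alpha$ fraction of the optimal expected utility.

**Result 1** (see Theorem 1). Given a conditional sampler for the deadlines, there is an efficient $O(\sqrt\Lambda)$-approximation.

**Result 2** (see Theorem 2). Under the randomized Exponential Time Hypothesis, there is no efficient $o(\sqrt\Lambda)$-approximation, even for an explicit list of deadline scenarios.

The approximation algorithms above for known deadlines *commit immediately*: they only ever collect the box they have just opened. We also determine the cost of this restriction, and the cost of not knowing the deadlines.

**Result 3** (see Theorem 3). One strategy, which commits immediately and uses no prior on the deadlines, is within $O(\Lambda)$ of the optimum that knows them in advance. No strategy that is not told the deadlines has a better worst-case order against that benchmark. Immediate commitment can lose $\Omega(\Lambda)$ even against the optimum that knows only their distribution.

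Berger et al. obtain the same guarantee with and without inspection time slots. Under uncertainty the two models separate.

**Result 4** (see Theorem 4). With uncertain deadlines and known time slots, there is no efficient $2^{(\log n)^{1-\delta}}$-approximation for any fixed $\delta\in(0,1)$, unless NP has randomized quasi-polynomial-time algorithms.

**Technical Challenges and Techniques.** Previous analyses compare a strategy with a prophet-type benchmark. In our model that benchmark can exceed the optimum by a factor $\Theta(\Lambda)$, so we must compare with the optimum directly.

We show that if the optimum is a $\gamma$ fraction of the benchmark, then a greedy strategy obtains an $\Omega(\gamma^2)$ fraction of the benchmark. It opens a box only if the box's marginal value as insurance exceeds its cost by a markup. It halts at a random time that weighs the risk of losing an opened box against the value of the future. Opportunities lost by halting are charged to the same strategy with twice the markup, and these charges telescope. A second strategy always obtains an $\Omega(1/\Lambda)$ fraction of the benchmark. The two guarantees meet at $\gamma=1/\sqrt\Lambda$.

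For the lower bound, we place a coverage problem at each of $\Theta(\Lambda)$ time scales. In each one it is hard to distinguish profit $\gamma$ from profit $O(\gamma^2)$.

**Related Work.** The closest works are Berger et al. (2024), Amanatidis et al. (2025) and Qin et al. (2026), in which time constraints are known. We use the threshold-surplus benchmark of Qin et al. Search with uncertain recall goes back to Karni and Schwartz (1977). Brown and Uru (2024) and Nanda Kishore (2026) study boxes that disappear independently, and the latter obtains a factor of 2 for a common disappearance rate. For that special case his guarantee is stronger than our general one.

Logarithmic losses from an unknown horizon appear in Hajiaghayi, Kleinberg, and Sandholm (2007), Oveis Gharan and Vondrák (2013) and Alijani et al. (2020). Our harmonic stopping rates and geometric time scales follow that line of work, and the first lower bound in Result 3 is essentially known from it. Greedy selection with inflated costs is used in submodular optimization (Nikolakaki, Ene, and Terzi 2021). Our halting rule is a form of ski rental, which Chawla et al. (2020) applied to correlated values. The coverage gadget adapts Feige (1998), and its quadratic loss in profit is familiar from Feige et al. (2013).

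## Model and Preliminaries

There are $n\ge16$ boxes. Box $i$ has a cost $c_i\ge0$ and a value $V_i\ge 0$. The values are independent, with explicitly given distributions of finite support. We write $x^+=\max(x,0)$.

**Pandora's Problem with Uncertain Deadlines.** A vector $D\in[m]^n$ is drawn from a distribution $\mathcal D$, independently of the values. Box $i$ is *active* in round $t$ if $t\le D_i$. Let $\mathcal F_t$ denote the active sets of rounds $1,\dots,t$.

In round $t$, a strategy sees the active set and opens at most one active unopened box. It then either continues, or halts and collects at most one active opened box. Its utility $\mathsf u(\pi)$ is the expected collected value minus the expected total cost. The best utility is OPT.

A deterministic $D$ gives the model of Berger et al. Advance warnings can be modeled by worthless boxes whose expiry carries information.

A box with $\mathbb E[V_i]\le c_i$ never needs to be opened, since a strategy loses nothing in expectation by simulating it. We treat such boxes only as signals, and "box" refers to the others in our upper bounds. Let $\mu=\max_i(\mathbb E[V_i]-c_i)>0$, so that $\mathrm{OPT}\ge\mu$.

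**Efficiency.** A *conditional sampler* draws $D$ from $\mathcal D$ conditioned on any given $\mathcal F_t$. Scenario lists, product distributions and explicit mixtures of products all admit one. A strategy is *efficient* if, given the sampler, it runs in randomized time polynomial in $n$, $m$ and the input length.

**The benchmark.** The reservation value $r_i>0$ is the least solution of $\mathbb E[(V_i-r_i)^+]=c_i$. The *capped value* is $Y_i=\min(V_i,r_i)$, and the *excess* is $X_i=V_i-Y_i$, so $\mathbb E[X_i]=c_i$. For $z\ge0$, let
$$g_i(z)=\mathbb E[(Y_i-z)^+]=\big(\mathbb E[(V_i-z)^+]-c_i\big)^+.$$

A set of boxes is *feasible* for a deadline vector $d$ if its boxes can be opened in distinct rounds by their deadlines. Let $\tau(d)$ be the least $z\in\{2^j:j\in\mathbb Z\}$ such that
$$\sum_{i\in S}g_i(z)\le z\qquad\text{for every feasible }S. \tag{1}$$
It can be computed by maximum-weight matching, and $\mu/2\le\tau(d)\le2n\mu$. Write $\tau=\tau(D)$ and
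$$F(\pi)=\mathbb E[\tau\cdot\mathbb 1\{\pi\text{ opens some box}\}].$$

The next lemma combines arguments of Kleinberg, Waggoner, and Weyl (2016) and Qin et al. (2026).

**Lemma 1.** Let $\pi$ be any strategy, even one that is told $D$. Let $Y^\pi$ be the capped value it collects, and $U^\pi$ the total excess of the boxes it opens but does not collect. Then
$$\mathsf u(\pi)=\mathbb E[Y^\pi]-\mathbb E[U^\pi]\qquad\text{and}\qquad\mathbb E[Y^\pi]\le2F(\pi).$$

*Proof.* The value $V_i$ is independent of $D$ and the decision to open $i$, taken jointly. Hence the expected cost equals the expected total excess of the opened boxes, which gives the identity. If some box is opened, then $Y^\pi\le\tau+\sum_{i\text{ opened}}(Y_i-\tau)^+$. In expectation each summand may be replaced by $g_i(\tau)$, and (1) applies. $\square$

**Lemma 2.** For an efficient $O(\sqrt\Lambda)$-approximation, it suffices to treat instances whose values are at most $n^2\mu$.

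*Proof.* Let $z=n\mu$. Form a truncated instance with values $\min(V_i,z)$ and costs $\hat c_i=(c_i-\mathbb E[(V_i-z)^+])^+$. Since $\mathbb E[(V_i-z)^+]-c_i=g_i(z)-\hat c_i$,
$$\mathrm{OPT}\le\widehat{\mathrm{OPT}}+\mathbb E\Big[\max_{S\text{ feasible}}\sum_{i\in S}g_i(z)\Big].$$

Consider the first term. A strategy for the truncated instance does at least as well in the original one if we halt and collect whenever a value exceeds $z$. If the truncated instance has $\hat\mu\ge\mu/n$, its values are at most $n^2\hat\mu$. Otherwise $\widehat{\mathrm{OPT}}\le n\hat\mu<\mu$, which a single box achieves.

For the second term, repeatedly open the active unopened box with the largest positive $g_i(z)$, and collect the first value above $z$. Fix $D$, and let $g\le z$ be the sum of $g_i(z)$ over the list of boxes this strategy would open if it never halted. Each opening yields $g_i(z)+z\Pr[V_i>z]$ in expectation. So if $p$ is the probability of collecting, the utility is at least $pz+(1-p)g\ge g$. Each box of a feasible set with $g_i(z)>0$ is either on the list, or has weight at most that of the box listed in its scheduled round. Thus $g$ is at least half the maximum.

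Choosing uniformly among the three strategies loses a constant factor. $\square$

## Our Algorithm

By Lemma 2, assume that all values are at most $n^2\mu$. The algorithm mixes strategies $\mathrm{GREEDY}(\beta)$, for $\beta\in(0,1]$, with a strategy $\mathrm{OBLIVIOUS}$. We define $\mathrm{GREEDY}(\beta)$ in three steps.

**Choosing the threshold.** The threshold $\theta_t$ is a function of $\mathcal F_t$ satisfying
$$\beta\,\mathbb E[\tau\mid\mathcal F_t]\le\theta_t\le2\beta\,\mathbb E[\tau\mid\mathcal F_t].$$
We set $\theta_\infty=0$. Suppose that $\nu\in[m]\cup\{\infty\}$, and that each event $\{\nu=t\}$ is determined by $\mathcal F_t$ and by randomness independent of $D$. Summing over $t$ gives
$$\beta\,\mathbb E[\tau\mathbb 1\{\nu<\infty\}]\le\mathbb E[\theta_\nu]\le2\beta\,\mathbb E[\tau\mathbb 1\{\nu<\infty\}]. \tag{2}$$

**Choosing when to halt.** For a box $i$ active in round $t$, draw $N=\lfloor V_i/\theta_t\rfloor$ samples of $D$ given $\mathcal F_t$. The box *alarms* if its deadline equals $t$ in at least one sample. With $h_{i,t}=\Pr[D_i=t\mid\mathcal F_t]$, this has probability $p_{i,t}=1-(1-h_{i,t})^N$. An alarm requires $V_i\ge\theta_t$, and
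$$\theta_tp_{i,t}\le V_ih_{i,t},\qquad\quad V_ih_{i,t}(1-p_{i,t})\le2\theta_tp_{i,t}\ \text{ if }V_i\ge\theta_t. \tag{3}$$
The first inequality is a union bound. The second follows from $V_i\le2N\theta_t$ and $Nh_{i,t}(1-h_{i,t})^{N}\le p_{i,t}$.

For the analysis, alarms are defined by independent coins for all active boxes in all rounds, whatever the strategy does. Let $\sigma_{i,s}$ be the first round $t\ge s$ in which $i$ alarms, or $\infty$ if there is none. The *claim* of a box $i$ opened in round $s$ is $Z_{i,s}=V_i\mathbb 1\{\sigma_{i,s}<\infty\}$.

**Choosing which box to open.** Let $G_t$ be the largest claim among the boxes opened before round $t$, or 0 if there are none. Note that $G_t$ depends on the future. For an active unopened box $i$, define
$$\Delta_{i,t}=(Z_{i,t}-G_t)^+,\qquad b_{i,t}=\min\{\Delta_{i,t},\ Y_i+\tau+\theta_{\sigma_{i,t}}\}.$$
Its *score* is
$$\phi_{i,t}=\mathbb E[\Delta_{i,t}-\beta b_{i,t}\mid\mathcal H_t]-c_i,$$
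where $\mathcal H_t$ is what the strategy has observed before acting in round $t$. The term $\beta b_{i,t}$ is the markup.

In each round, $\mathrm{GREEDY}(\beta)$ estimates the scores within $\eta=\mu/(4n^2)$. It opens the box with the largest estimate, provided that estimate is at least $\eta$. If any opened box then alarms, it halts and collects the best active opened box.

Let $\phi_t$ be the true score of the box opened in round $t$, or 0 if none is opened. In every round that the strategy reaches,
$$\phi_t\ge0\qquad\text{and}\qquad\phi_{i,t}\le\phi_t+2\eta\ \text{ for every active unopened }i. \tag{4}$$

**Hedging over time scales.** Let $H=\sum_{t\le n}1/t$ and
$$q_t=\frac1{4tH}+\frac1{8t^2},\qquad\text{so that }\sum_{t\le n}q_t\le\frac12.$$
Let $\rho_i(q)>0$ solve $g_i(\rho)=q\rho$. This is a discounted reservation value.

In round $t\le n$, $\mathrm{OBLIVIOUS}$ *considers* the box $i$ that maximizes $\rho_i(q_t)$ among the active boxes not considered before. Call the maximum $\rho_t$, with $\rho_t=0$ if there is no such box. The strategy opens $i$ with probability $\min\{1,q_t/\Pr[V_i>\rho_t]\}$, and collects it if $V_i>\rho_t$.

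**The final mixture.** Let $\beta_j=2^j/\sqrt\Lambda$. The strategy $\mathrm{MIX}$ picks $j\ge0$ with probability $2^{-j-1}$ and runs $\mathrm{GREEDY}(\beta_j)$, doing nothing if $\beta_j>1$. Our algorithm runs $\mathrm{MIX}$ or $\mathrm{OBLIVIOUS}$ with equal probability.

**Theorem 1.** Given a conditional sampler, this algorithm is an efficient $O(\sqrt\Lambda)$-approximation for Pandora's Problem with Uncertain Deadlines.

*Proof.* We assume for now that the thresholds and score estimates have the stated accuracy, and discuss sampling at the end. We begin with the simpler strategy.

**Lemma 3.** For every deadline vector $d$, $\mathrm{OBLIVIOUS}$ has utility $\Omega(\tau(d)/\Lambda)$.

*Proof of Lemma 3.* Given $d$, the sequence of considered boxes is deterministic. Opening box $i$ in round $t$ yields $q_t\rho_t+\rho_t\Pr[V_i>\rho_t]$ in expectation. So round $t$, if reached, yields at least $q_t\rho_t$ and halts with probability at most $q_t$. The utility is therefore at least $Q/2$, where $Q=\sum_tq_t\rho_t$.

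Let $z=\tau(d)/2$. By the minimality of $\tau(d)$, some feasible $S$ has $\sum_{i\in S}g_i(z)\ge z$. Schedule its boxes in distinct rounds $t_i\le\min(d_i,n)$. Let $s_i$ be the earlier of $t_i$ and the round, if any, in which $i$ is considered. Each round equals $s_i$ for at most two boxes.

Box $i$ is a candidate in every round $t\le s_i$. Since $g_i$ is non-increasing, comparing $\rho_i(q_t)$ with $z$ gives
$$q_t\rho_t\ge q_t\rho_i(q_t)\ge\min\{g_i(z),q_tz\}\qquad\text{for }t\le s_i. \tag{5}$$

Let $\kappa=\max(4,H^{1/3})$. If $g_i(z)\le\kappa^2q_{s_i}z$ for all $i\in S$, then (5) gives $g_i(z)\le\kappa^2q_{s_i}\rho_{s_i}$. Summing over $S$ yields $Q\ge z/(2\kappa^2)$.

Otherwise $g_i(z)>\kappa^2q_sz$ for some $i$ and $s=s_i$. For $s/\kappa\le t\le s$ we have $q_t\le\kappa^2q_s$, so (5) gives $q_t\rho_t\ge q_tz$. If $s\le\kappa$, then $Q\ge q_sz\ge z/(8\kappa^2)$. If $s>\kappa$, then
$$Q\ge\frac z{4H}\sum_{t=\lceil s/\kappa\rceil}^s\frac1t\ge\frac{z\ln(\kappa/2)}{4H}.$$
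In every case $Q=\Omega(z/\Lambda)$. $\square$

Now fix $\beta\in(0,1]$ and consider a run of $\mathrm{GREEDY}(\beta)$. Let $\sigma$ be the round in which an alarm halts it, or $\infty$. Summing over its openings $(j,s)$, meaning box $j$ in round $s$, define
$$G=\sum\Delta_{j,s},\qquad B=\sum b_{j,s},\qquad\Phi=\sum\phi_s.$$
Thus $G$ is the largest claim of an opened box. Also let
$$\Gamma_{j,s}=(Y_j\mathbb 1\{\sigma_{j,s}<\infty\}-G_s)^+\le b_{j,s}.$$
The *waste* of the opening is $X_j-\Delta_{j,s}+\Gamma_{j,s}$. It equals $X_j$ if $\sigma_{j,s}=\infty$, and $\min(V_j,G_s)-\min(Y_j,G_s)$ otherwise, so it is non-negative. Let $W$ be the total waste.

The next lemma shows that the markup pays for both waste and halting.

**Lemma 4.** The following hold.

(a) $\mathsf u(\mathrm{GREEDY}(\beta))\ge\mathbb E[\Phi]+\beta\,\mathbb E[B]$.

(b) $\min(G,\tau)\le B$ and $\mathbb E[W]\le\mathbb E[B]$.

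(c) $\mathbb E[\theta_\sigma]\le4\,\mathbb E[B]$.

*Proof of Lemma 4.* (a) An opened box with a positive claim alarms in round $\sigma$ or later, so it is active in round $\sigma$. The collected value is thus at least $G$. By the definition of the scores, $\mathbb E[G-\sum c_j]=\mathbb E[\Phi]+\beta\,\mathbb E[B]$.

(b) We have $\min(G,\tau)\le\sum\min(\Delta_{j,s},\tau)\le B$. The identity in (a) gives $\mathbb E[\sum X_j]=\mathbb E[\sum c_j]\le\mathbb E[G]$. Hence $\mathbb E[W]\le\mathbb E[\sum\Gamma_{j,s}]\le\mathbb E[B]$.

(c) Suppose that the opening $(j,s)$ causes the halt. Then $\sigma=\sigma_{j,s}$ and $\theta_\sigma\le V_j=\Delta_{j,s}+\min(V_j,G_s)$. It follows that
$$\theta_\sigma\le b_{j,s}+\min(V_j,G_s)\le B+W+\min(Y_j,G_s).$$
The last term is at most $\min(G,\tau)+(Y_j-\tau)^+\mathbb 1\{G_s>\tau\}$. Bound the second summand by its sum over all openings. A newly opened value is independent of $D$ and $G_s$. So by (1), this sum has expectation at most $\mathbb E[\tau\mathbb 1\{G>\tau\}]\le\mathbb E[B]$. Part (b) completes the proof. $\square$

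To compare with another strategy $\pi$, we run $\pi$ on the same $D$ but on independent copies of the values and alarm coins. These copies are marked by primes. Suppose that $\pi$ halts in round $T$ and collects a box $w$ that it opened in round $s$. Define
$$\mathrm{Miss}=V'_w-Z'_{w,s},\qquad\mathrm{Pay}=Y'_w+\tau+\theta_{\sigma'_{w,s}},$$
and set both to 0 if nothing is collected.

Call a box a *jackpot* if its value exceeds twice its capped value. More than half of a jackpot's value is excess.

**Lemma 5.** If $\mathsf u(\pi)\ge0$, then $\mathbb E[\mathrm{Miss}]\le6\beta F(\pi)$ and $\mathbb E[\mathrm{Pay}]\le13F(\pi)$.

*Proof of Lemma 5.* Write $F=F(\pi)$. A miss requires that $w$ does not alarm in rounds $T,\dots,D_w$.

Suppose first that $V'_w<\theta_{D_w}$. Then there is a first round $\nu\ge T$ with $\theta_\nu>V'_w$. By (2), this case contributes at most $\mathbb E[\theta_\nu]\le2\beta F$.

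For the other case, let $\mathcal E_t$ be the event that $T\le t\le D_w$, that $V'_w\ge\theta_t$, and that $w$ does not alarm in rounds $T,\dots,t-1$. Given the past, expiring after round $t$ and alarming in round $t$ are independent. By (3) and (2), the contribution is at most
$$\sum_t\mathbb E\big[\mathbb 1_{\mathcal E_t}V'_wh_{w,t}(1-p'_{w,t})\big]\le2\sum_t\mathbb E\big[\mathbb 1_{\mathcal E_t}\theta_tp'_{w,t}\big]=2\,\mathbb E[\theta_{\sigma'_{w,T}}]\le4\beta F.$$

The first two terms of Pay contribute at most $3F$, by Lemma 1. For the third term there are three cases.

- If $w$ is not a jackpot, the term is at most $V'_w\le2Y'_w$. This contributes at most $4F$.
- If $\sigma'_{w,s}\ge T$, then $\sigma'_{w,s}=\sigma'_{w,T}$. By (2), this contributes at most $2F$.
- Otherwise $w$ is a jackpot that alarms before round $T$.

To bound the last case, let $\mathcal E_{i,t}$ be the event that $i$ is a jackpot opened by round $t$, that it is active in round $t$, and that $t<T$. By (3), the contribution is at most
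$$\sum_{i,t}\mathbb E[\mathbb 1_{\mathcal E_{i,t}}\theta_tp'_{i,t}]\le\sum_{i,t}\mathbb E[\mathbb 1_{\mathcal E_{i,t}}V'_ih_{i,t}].$$
The right side is the expected total value of the opened jackpots with $D_i<T$. These are not collected, so it is at most $2\,\mathbb E[U^\pi]$. Since $\mathsf u(\pi)\ge0$, Lemma 1 bounds this by $4F$. $\square$

We now charge strategies a fee for starting to search. Let
$$\Psi(\beta)=\sup_\pi\{\mathsf u(\pi)-20\beta F(\pi)\}\ge0.$$
The central step is that $\mathrm{GREEDY}(\beta)$ pays for doubling this fee.

**Lemma 6.** For $\beta\in(0,1]$,
$$\Psi(\beta)\le\Psi(2\beta)+\frac{167}\beta\,\mathsf u(\mathrm{GREEDY}(\beta))+2n\eta.$$

*Proof of Lemma 6.* It suffices to consider $\pi$ with $\mathsf u(\pi)\ge0$. Run it alongside $\mathrm{GREEDY}(\beta)$ as above. An opening $(i,t)$ of $\pi$ contributes $V'_i\mathbb 1\{i=w\}-c_i$ to its utility. Call the opening *late* if $t>\sigma$, and *early* otherwise.

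*Late openings.* Define a strategy $\pi^+$ that simulates $\mathrm{GREEDY}(\beta)$ on privately drawn values. It also simulates $\pi$, using private draws through round $\sigma$ and real openings afterwards. It collects $w$ if $w$ was really opened.

The utility of $\pi^+$ is the expected contribution of the late openings. By (2) and Lemma 4(c),
$$F(\pi^+)\le\mathbb E[\tau\mathbb 1\{\sigma<\infty\}]\le4\,\mathbb E[B]/\beta.$$
Hence the late openings contribute at most
$$\Psi(2\beta)+40\beta F(\pi^+)\le\Psi(2\beta)+160\,\mathbb E[B]. \tag{6}$$

*Early openings.* Let $O=\min(Y'_w,G)$, or 0 if $\pi$ collects nothing. Then
$$O\le\min(G,\tau)+\mathbb 1\{G>\tau\}\sum_{i\text{ opened by }\pi}(Y'_i-\tau)^+.$$
The value $Y'_i$ is independent of $D$, $G$ and the decision to open $i$, taken jointly. So (1) and Lemma 4(b) give $\mathbb E[O]\le2\,\mathbb E[B]$.

We divide the early openings $(i,t)$ into three types, each determined before $V'_i$ is seen.

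1. $\mathrm{GREEDY}(\beta)$ opened $i$ in some round $s<t$.
2. It did not, but before round $t$ it opened a jackpot $j$ with $V_j\ge r_i$.
3. Neither holds.

For types 1 and 2, the cost cancels the excess in expectation. It is therefore enough to bound $Y'_i$ on the event $i=w$.

For type 1, define $\Gamma'_{i,s}$ like $\Gamma_{i,s}$, using the primed value and alarms of $i$ and the same $G_s$. If $i=w$ has no primed alarm from round $t$ on, then $Y'_i\le\mathrm{Miss}$. Otherwise $Y'_i\le O+\Gamma'_{i,s}$. When $\mathrm{GREEDY}(\beta)$ opens a box, the primed and unprimed copies of that box have the same conditional law. So the sum of $\Gamma'$ over all its openings has expectation $\mathbb E[\sum\Gamma]\le\mathbb E[B]$.

For type 2, we have $Y'_i\le V_j$. If $j$ has a positive claim, then $V_j\le G$ and $Y'_i=O$. Otherwise $V_j\le2X_j\le2W$. In both cases $Y'_i\le O+2W$.

For type 3, let $J$ be the largest claim of a jackpot that $\mathrm{GREEDY}(\beta)$ opened before round $t$, or 0. Then $J\le\min(r_i,G)$. Every non-jackpot opening satisfies $\Delta_{j,s}\le2\min(\Delta_{j,s},Y_j)\le2b_{j,s}$. Only such openings can raise $G_t$ above $J$, so $G_t\le J+2B$. On the event $i=w$ this gives
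$$\min(V'_i,G_t)\le O+2B.$$

Define $\Delta'_{i,t}$ and $b'_{i,t}$ using the primed copy of $i$ and the same $G_t$. We always have $\Delta'_{i,t}-\beta b'_{i,t}\ge0$ and $\Delta'_{i,t}\ge Z'_{i,t}-\min(V'_i,G_t)$. Therefore
$$V'_i\mathbb 1\{i=w\}-c_i\le(\Delta'_{i,t}-\beta b'_{i,t}-c_i)+\mathbb 1\{i=w\}(\mathrm{Miss}+\beta\,\mathrm{Pay}+O+2B).$$
The history of $\pi$ before this opening depends only on $\mathcal F_t$ and independent randomness. Conditioned on that history and on $\mathcal H_t$, the first bracket thus has expectation $\phi_{i,t}$, which is at most $\phi_t+2\eta$ by (4).

The strategy $\pi$ opens at most one box per round and at most $n$ in total, and it collects at most one. By Lemmas 4 and 5, the early openings contribute at most
$$\mathbb E[\Phi]+2n\eta+\mathbb E\Big[\mathrm{Miss}+\beta\,\mathrm{Pay}+O+2W+2B+\sum\Gamma'\Big]\le\mathbb E[\Phi]+2n\eta+19\beta F(\pi)+7\,\mathbb E[B].$$
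Adding (6), subtracting $20\beta F(\pi)$ and applying Lemma 4(a) proves the lemma. $\square$

We can now prove the approximation guarantee. By Lemma 1, $\Psi(\beta)=0$ for $\beta\ge1/10$. At most $n$ indices $j$ have $\beta_j\le1$. Summing Lemma 6 over them gives
$$\mathrm{OPT}-\frac{20\,\mathbb E[\tau]}{\sqrt\Lambda}\le\Psi(\beta_0)\le334\sqrt\Lambda\cdot\mathsf u(\mathrm{MIX})+\frac\mu2.$$
We have $\mu\le\mathrm{OPT}$, and Lemma 3 gives $\mathbb E[\tau]=O(\Lambda)\cdot\mathsf u(\mathrm{OBLIVIOUS})$. Hence
$$\mathrm{OPT}=O(\sqrt\Lambda)\cdot\big(\mathsf u(\mathrm{MIX})+\mathsf u(\mathrm{OBLIVIOUS})\big).$$

It remains to compute the estimates. Let $\theta_t$ be $3\beta/2$ times an empirical mean of $\tau$ given $\mathcal F_t$. To estimate a score, repeatedly sample $D$ given $\mathcal F_t$, the value of the box, and the alarms along the sampled future. Each alarm takes at most $2n^2/\beta$ sampler calls. Scores do not depend on future opening decisions, so there is no further recursion.

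Each estimate is computed when first needed and then stored. This is equivalent to drawing all estimates in advance, independently of the run. There are at most exponentially many histories, $\tau\in[\mu/2,2n\mu]$, and $0\le\Delta-\beta b\le n^2\mu$. By Hoeffding's inequality and a union bound, polynomially many samples per estimate make all estimates accurate except with exponentially small probability. On failure the utility is still at least $-n^3\mu$, so the loss is negligible. $\square$

## Lower Bounds

All our lower bounds use one construction. A *priced set system* consists of a finite probability space and a family of events $S$ with prices $w(S)\in[0,1]$. The *profit* of a subfamily is the probability of its union minus its total price. Let $P\ge0$ be the maximum profit.

**The ladder.** Fix integers $k\ge1$ and $L\ge2$, and let $K=4kL$. Time is divided into $L$ consecutive phases. Phase $j$ has $kK^j$ rounds and ends in round $T_j$.

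For each level $j\in[L]$ and each set $S$, create $K^j$ boxes. Each has value $2^j$ with probability $K^{-j}$ and 0 otherwise, and costs $2^{j-1}K^{-j}w(S)$.

Draw $J=j$ with probability $2^{-j}$ for $j\in[L]$, and $J=L+1$ otherwise. Thus $\Pr[J\ge j]=2^{1-j}$. Independently, draw a point $\omega$ of the probability space. If $J\le L$, the level-$J$ boxes whose set contains $\omega$ have deadline $T_J+1$, and all other boxes have deadline $T_J$. If $J=L+1$, all deadlines equal $T_L$.

**Lemma 7.** In the ladder:

(a) Every strategy has utility at most $4+LP$. Every strategy that commits immediately has utility at most 4.

(b) If at most $k$ sets of total price $1-\gamma$ cover the space, where $\gamma\ge0$, then $\mathrm{OPT}\ge\gamma L/2$.

*Proof.* (a) Consider the strategy's run on the history in which nothing expires through round $T_L$. This run is independent of $(J,\omega)$ and agrees with the real run in phases $j\le J$. Any collected reward falls into one of four cases.

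- *The strategy halts in a phase $j\le J$ with a box of level at most $j$.* As $2^j\Pr[J\ge j]=2$, this contributes at most 2 in total.
- *The box was opened in a phase $j\le J$ below its level.* All such openings have expected total value at most $\sum_j2^{1-j}kK^j(2/K)^{j+1}=1$.
- *The box was opened in round $T_J+1$.* This contributes at most $\sum_j2^{-j}(2/K)^j\le1$.
- *A level-$J$ box opened in phase $J$ is collected in round $T_J+1$.* This is impossible under immediate commitment.

For the last case, let $\mathcal S_j$ be the family of sets for which the no-expiry run finds a nonzero level-$j$ box in phase $j$. The reward contributes at most $\sum_j\mathbb E[\Pr_\omega(\bigcup\mathcal S_j)]$.

A level-$j$ box costs $2^{j-1}w(S)$ times its success probability, and $\Pr[J\ge j]=2^{1-j}$. The expected cost is thus at least $\sum_j\mathbb E[\sum_{S\in\mathcal S_j}w(S)]$. The difference is at most $LP$.

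(b) In phase $j$, go through the sets of the cover. For each, open its level-$j$ boxes until one is nonzero or none remain. Halt as soon as any box expires.

Each set succeeds with probability $s_j=1-(1-K^{-j})^{K^j}\ge1/2$. Level $j$ has expected cost $s_j(1-\gamma)$ and expected reward at least $s_j$. $\square$

**A hard set system.** A Label Cover instance is a bipartite multigraph $(\mathcal A,\mathcal B;E)$ with an alphabet $\Sigma$ and a partial map $\psi_e:\Sigma\to\Sigma$ for each edge. A labeling satisfies $e=(a,b)$ if $\psi_e$ maps the label of $a$ to that of $b$. The *value* is the largest fraction of edges that a labeling satisfies. We use two known results.

**Lemma 8.** (a) (Moshkovitz and Raz 2010) There is an integer $C$ with the following property. For every $\varepsilon=\varepsilon(N)\in(0,1/2]$, a 3SAT formula of size $N$ can be mapped, in time polynomial in $N$ and $2^{\varepsilon^{-C}}$, to a Label Cover instance with $|E|\le(N/\varepsilon)^C$ and $|\Sigma|\le2^{\varepsilon^{-C}}$. Its value is 1 if the formula is satisfiable, and at most $\varepsilon$ otherwise.

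(b) (Dinur and Steurer 2014) If an instance has value at most $\varepsilon$, its $t$-fold parallel repetition has value at most $(4\varepsilon)^{t/4}$.

The repetition has $|E|^t$ edges and alphabet $\Sigma^t$, and it preserves value 1.

**Lemma 9.** Let $\gamma\in(0,1/10]$. A Label Cover instance can be turned, in time polynomial in the input and output sizes, into a priced set system with $|\mathcal A||\Sigma|$ sets and $|E|^{O(\log|\Sigma|)}$ points such that:

(a) If the value is 1, then $|\mathcal A|$ sets of total price $1-\gamma$ cover the space.

(b) If the value is at most $\gamma^3/2$, then $P\le5\gamma^2$.

*Proof.* A random point is a pair $(b,\chi)$. Here $b\in\mathcal B$ is the endpoint of a uniformly random edge. The map $\chi$ sends labels to edges at $b$, with uniform and 3-wise independent values.

To construct $\chi$, use tabulation hashing. Identify the edges at $b$ with $\mathbb Z_{\deg b}$, write labels in binary, and let $\chi(y)=\sum_\ell\zeta_{\ell,y_\ell}$ for independent uniform entries $\zeta_{\ell,0},\zeta_{\ell,1}$. Among at most three distinct labels, one uses an entry that the others do not. Removing it and repeating proves independence.

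For $a\in\mathcal A$ and $x\in\Sigma$, the set $S_{a,x}$ contains $(b,\chi)$ if $\chi(\psi_e(x))=e$ for some edge $e=(a,b)$. Its price is $(1-\gamma)\deg(a)/|E|$.

(a) Take the sets given by a satisfying labeling. If $b$ has label $y$, then $(b,\chi)$ is covered by the set of the left endpoint of $\chi(y)$.

(b) A subfamily assigns a list $\mathcal L_a\subseteq\Sigma$ to each $a$. Fix $b$, and let $\lambda_b$ be the average of $|\mathcal L_a|$ over the edges $(a,b)$. Let $f_y$ be the fraction of those edges $e$ for which $y\in\psi_e(\mathcal L_a)$. Then $\sum_yf_y\le\lambda_b$.

Given $b$, being covered is a union of 3-wise independent events with probabilities $f_y$. Let $P_b$ be the probability of this union minus $(1-\gamma)\lambda_b$. The profit is $\mathbb E_b[P_b]$. We always have $P_b\le\gamma$, and $P_b\le0$ if $\lambda_b\ge2$.

Suppose that every $f_y\le\gamma$. Partition the labels into groups of total mass in $[4\gamma,5\gamma]$, and a remainder of mass below $4\gamma$. By Bonferroni's inequality, a group of mass $f$ covers with probability at most
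$$f-\frac{f(f-\gamma)}2+\frac{f^3}6\le(1-\gamma)f.$$
The remainder covers at most its own mass. Hence $P_b\le4\gamma^2$.

Call $b$ *bad* if $\lambda_b<2$ and some $f_y>\gamma$. Give each bad $b$ such a label $y$, and give each $a$ a uniformly random label from its list, if the list is nonempty. By Cauchy–Schwarz, the expected fraction of satisfied edges at a bad $b$ is at least $f_y^2/\lambda_b>\gamma^2/2$. Thus $b$ is bad with probability at most $\gamma$, and the profit is at most $4\gamma^2+\gamma^2$. $\square$

Apply the ladder to this set system, with $k=|\mathcal A|$, a perfect square $L\ge100$, and $\gamma=1/\sqrt L$. Lemmas 7 and 9 give
$$\text{value }1\ \Rightarrow\ \mathrm{OPT}\ge\sqrt L/2,\qquad\text{value}\le\gamma^3/2\ \Rightarrow\ \mathrm{OPT}\le9. \tag{7}$$
A $(\sqrt L/20)$-approximation has utility at least 10 in the first case and at most 9 in the second. Estimating its utility by simulation therefore distinguishes the two.

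**Theorem 2.** For every $\delta\in(0,1)$ there is $c>0$ such that an efficient $c\sqrt\Lambda$-approximation for all large $n$ gives a randomized $2^{O(N^\delta)}$-time algorithm for 3SAT. Moreover, no efficient constant-factor approximation exists unless $\mathrm{NP}\subseteq\mathrm{BPP}$. Both statements hold for explicit lists of deadline scenarios and two-point values.

*Proof.* Let $L=\lceil N^{\delta/4}\rceil^2$. Apply Lemma 8 with $\varepsilon=L^{-1/C}$ and $8C$ repetitions. An unsatisfiable formula gives value at most $4^{2C}L^{-2}\le\gamma^3/2$ for large $N$. Also $|E|=N^{O(1)}$ and $|\Sigma|=2^{O(L)}$.

The numbers of boxes, rounds and scenarios in the ladder are all $2^{O(L\log N)}$. Consequently $\Lambda=O(L/\delta)$, so $c\sqrt\Lambda\le\sqrt L/20$ for a small enough $c$. The payoff of one run is at most $n2^L$ in absolute value. Simulation thus distinguishes the cases of (7) in time $2^{O(L\log N)}\le2^{O(N^\delta)}$.

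For the second statement, take $L$ to be a large constant. The reduction and the simulation then run in polynomial time. $\square$

The simplest ladders show that Lemma 3 is tight.

**Theorem 3.** For every deadline vector $d$, $\mathrm{OBLIVIOUS}$ obtains an $\Omega(1/\Lambda)$ fraction of the optimum for known $d$. In particular, it is an $O(\Lambda)$-approximation for every $\mathcal D$. For infinitely many $n$, even with zero costs:

(a) No strategy that is not told $d$ guarantees more than an $O(1/\Lambda)$ fraction of the optimum for known $d$, simultaneously for all $d$.

(b) On some instance, every strategy that commits immediately has utility $O(\mathrm{OPT}/\Lambda)$.

*Proof.* The guarantee follows from Lemmas 1 and 3. For the lower bounds, use one set of price zero and $k=1$. Then $n\le2(4L)^L$, so $L=\Omega(\Lambda)$.

For (a), let the set be empty. By Lemma 7(a), every strategy has utility at most 4. A strategy that knows $J\le L$ can search level $J$ during phase $J$, which gives overall utility at least $\sum_j2^{-j}2^{j-1}=L/2$. Averaging over $d$ proves the claim.

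For (b), let the set be the whole space and apply both parts of Lemma 7, with $\gamma=1$. $\square$

Finally, suppose that each box may be opened only in a known set of time slots.

**Theorem 4.** With uncertain deadlines and known time slots, no efficient $2^{(\log n)^{1-\delta}}$-approximation exists for any fixed $\delta\in(0,1)$, unless 3SAT has a randomized $2^{(\log N)^{O(1)}}$-time algorithm.

*Proof.* Build the ladder with $K=1$, and allow level-$j$ boxes to be opened only in phase $j$. The second and third cases in the proof of Lemma 7(a) cannot occur. The rest of that proof is unchanged, so (7) still holds.

Let $q=\lceil(\log N)^{1/\delta}\rceil$ and $L=4^q$. Apply Lemma 8 with $\varepsilon=1/64$ and $3q+1$ repetitions. An unsatisfiable formula gives value at most $2^{-3q-1}=\gamma^3/2$.

The ladder has $n=N^{O(q)}$ boxes and $N^{O(q^2)}$ scenarios. Since $(\log n)^{1-\delta}=o(q)$, the assumed factor is below $\sqrt L/20$ for large $N$. Given $J=j$, the payoff is at most $n2^j$ in absolute value, and this case has probability at most $2^{1-j}$. Estimating the utility separately for each $j$ therefore takes polynomially many runs. $\square$

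## Discussion and Further Directions

We have identified two separate costs of uncertain deadlines. Not knowing them costs a factor $\Theta(\log n/\log\log n)$ in the worst case, and so does immediate commitment. Given their distribution, computational efficiency costs the square root of that factor, assuming the randomized Exponential Time Hypothesis.

Three questions remain. Our hardness proof uses costs that nearly cancel the value of insurance, so a constant factor may be possible when inspection is free. The tight lower bound uses a reduction of subexponential size, and it would be desirable to obtain it from a polynomial one. Finally, Theorem 4 rules out polylogarithmic factors for time slots under its assumption, but the correct order for that model is open.
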